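# Sharp recovery thresholds for balanced $k$-means and its semidefinite relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far apart $k$ unit balls must be for balanced $k$-means, and for its Amini–Levina semidefinite relaxation, to recover equal-sized clusters planted in them. First, we show that for arbitrary clusters centered in their balls, the threshold for balanced $k$-means is exactly $2+2\cos(\pi/k)$. Next, we prove that the relaxation attains this threshold when $k=2$ and when $k\ge32$. Finally, for rotationally invariant clusters in any dimension above an absolute constant, we prove that the relaxation succeeds at every separation greater than $2$, for any number of clusters. The last statement was once conjectured for the Peng–Wei relaxation, for which it is known to be false.

## 1 Introduction

Many clustering tasks call for groups of equal size. Given points $x_1,\dots,x_n\in\mathbb R^d$ with $n=km$ and $k\ge2$, the **balanced $k$-means problem** is

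$$
\text{minimize}\quad\sum_{a\in[k]}\min_{y\in\mathbb R^d}\sum_{i\in S_a}\|x_i-y\|^2\quad\text{subject to}\quad S_1\sqcup\dots\sqcup S_k=[n],\quad|S_a|=m.\tag{1}
$$

A standard test for a clustering method plants one cluster in each of $k$ unit balls whose centers are at least $\Delta$ apart. One then asks which values of $\Delta$ guarantee that the method returns the planted clusters. In general this requires $\Delta\ge2$, since otherwise the balls may overlap.

### 1.1 Existing approaches

Put $D_{ij}:=\|x_i-x_j\|^2$. The *Amini–Levina SDP* [2] is

$$
\text{minimize}\quad\langle D,Y\rangle\quad\text{subject to}\quad Y_{ii}=1,\quad Y\mathbf 1=m\mathbf 1,\quad Y\succeq0,\quad Y\ge0.\tag{2}
$$

Each balanced partition gives a feasible matrix, with $Y_{ij}=1$ if $i$ and $j$ share a part and $Y_{ij}=0$ otherwise. Its value is $2m$ times the objective in (1). We say that (1) or (2) *recovers* a partition if that partition is its unique minimizer. Recovery by (2) implies recovery by (1).

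The *Peng–Wei SDP* [12] weakens the diagonal constraint to $\operatorname{trace}Y=n$. Awasthi et al. [3] conjectured that it recovers rotationally invariant clusters whenever $\Delta>2$. Iguchi et al. [7] disproved this. Li et al. [9] then showed that the conjecture fails in every dimension, since uniform balls require $\Delta\ge1+\sqrt{1+2/(d+2)}$.

Li et al. also asked whether, and in what sense, (2) improves on the Peng–Wei SDP. They gave a localized sufficient condition for (2), but for clusters of equal spread it coincides with their Peng–Wei condition. In particular, it deteriorates like $\sqrt k$. The threshold for (2) has remained undetermined.

### 1.2 An approach by tilting

Add to each point's cost a linear function of its displacement from its planted centroid. These terms sum to zero over each cluster, so the problem is unchanged. Such a *tilt* makes one side of a ball more attractive and the other side less so. We look for tilts that protect all pairs of balls at once.

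We find them by optimal transport. We split the Cauchy distribution into $k$ convex cells of equal mass, one for each centroid. A new inequality for the Cauchy measure of a polyhedron then extracts a tilt from each cell.

For rotationally invariant data, we instead let the dual variables of the constraints $Y_{ii}=1$ shrink near the places where two balls almost touch. The Peng–Wei SDP has only one such variable and so lacks this freedom.

### 1.3 Related work

Table 1 lists guarantees for this problem. Positive results for the Peng–Wei SDP carry over to (2), which has a smaller feasible set.

| Method | Clusters | Separation | Range | Reference |
|---|---|---|---|---|
| thresholding | arbitrary | $\Delta>4$ | any $k$ | folklore |
| Peng–Wei | rotationally invariant | $\Delta>2\sqrt2(1+1/\sqrt d)$ | any $k$ | [3] |
| Peng–Wei | rotationally invariant | $\Delta>2+k^2/d$ | any $k$ | [7] |
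| either SDP | covariance $\preceq\sigma^2I$ | $\Delta>2+\sigma\sqrt{2k}$ | any $k$ | [9] |
| LP | uniform | $\Delta>1+\sqrt3$ | $k=2$ | [5] |
| BalLOT | rotationally invariant | $\Delta>2\sqrt2$ | $k=2$ | [10] |
| problem (1) | centered | $\Delta>2+2\cos(\pi/k)$ | any $k$ | Theorem 2 |
| SDP (2) | centered | $\Delta>2+2\cos(\pi/k)$ | $k=2$ or $k\ge32$ | Theorem 3 |
| SDP (2) | rotationally invariant | $\Delta>2$ | any $k$, $d\ge d_0$ | Theorem 6 |

*Table 1: Recovery guarantees for equal-sized clusters in unit balls. The last three separations cannot be lowered.*

Our analysis of (2) follows the dual-certificate method of [3, 7, 9], with different certificates. Proving a sharp geometric inequality by transport to a reference measure goes back to Gromov [6]. For cones, our polyhedron inequality reduces to the theorem of Bezdek and Schneider [4] that lunes have the largest volume among spherically convex sets of given inradius. See [1] for related results on convex partitions.

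### 1.4 Contributions and roadmap

Subsection 2.1 gives the worst-case threshold for (1) and shows when (2) attains it. Subsection 2.2 treats random data. Section 3 contains the proofs, and Section 4 lists what remains open. Appendix A proves an elementary lemma. Appendix B shows that a necessary condition for (2) stated in [9], which would contradict our results, does not hold.

## 2 Main results

We assume $d\ge2$ throughout, since data on a line may be regarded as planar.

### 2.1 The deterministic threshold

**Definition 1** (centered ball model). The data have a planted partition $C_1,\dots,C_k$ with $|C_a|=m$. The centroids $c_1,\dots,c_k$ satisfy $\|c_a-c_b\|\ge\Delta$ for $a\ne b$. For $i\in C_a$, the displacement $g_i:=x_i-c_a$ satisfies $\|g_i\|\le1$.

Put
$$\Delta_k:=2+2\cos(\pi/k).$$
Thus $\Delta_2=2$, $\Delta_3=3$ and $\Delta_4=2+\sqrt2$.

**Theorem 2.** *Let $k\ge2$.*

*(a) If $\Delta>\Delta_k$, then (1) recovers the planted partition of every centered ball model.*

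*(b) If $0<\Delta\le\Delta_k$ and $m$ is even, then (1) fails to recover the planted partition of some centered ball model in the plane.*

See Subsection 3.1 for the proof. Part (b) also limits every relaxation of (1). The next result says that (2) meets this limit for all but finitely many $k$.

**Theorem 3.** *The SDP (2) recovers the planted partition of every centered ball model in each of the following cases:*

*(a) $k=2$ or $k\ge32$, and $\Delta>\Delta_k$;*

*(b) $k$ is arbitrary, and $\Delta>3+\cos(\pi/k)$.*

### 2.2 Stochastic balls

**Definition 4** (stochastic ball models). Fix centers $\mu_1,\dots,\mu_k$ at mutual distance at least $\Delta$, and mean-zero distributions $\nu_1,\dots,\nu_k$ on the unit ball. Cluster $C_a$ consists of $m$ points $\mu_a+g$ with $g\sim\nu_a$, and all draws are independent. This is the balanced *generalized stochastic ball model* of [9]. If every $\nu_a$ is rotationally invariant, we call it the *stochastic ball model*.

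**Corollary 5.** *Theorems 2(a) and 3 hold under the generalized stochastic ball model with probability at least $1-2ke^{-cm}$, where $c=c(\Delta,k)>0$. For $0<\Delta<\Delta_k$, there is such a model in which (1) and (2) fail with probability tending to one as $m\to\infty$.*

See Subsection 3.2 for the proofs of Theorem 3 and Corollary 5. Under rotational invariance, the dependence on $k$ disappears.

**Theorem 6.** *There are absolute constants $d_0$ and $c>0$ with the following property. For all $d\ge d_0$, $k\ge2$ and $\delta\in(0,1]$, under every stochastic ball model with $\Delta\ge2+\delta$, the SDP (2) recovers the planted partition with probability at least $1-6n\exp(-c\delta^3m)$.*

See Subsection 3.3 for the proof. Here $k$ may be arbitrarily large compared with $d$, and the centers may form any packing. Together with the lower bound of [9], the theorem shows that for uniform balls and $d\ge d_0$, the threshold of (2) is strictly below that of the Peng–Wei SDP for every $k$.

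## 3 Proofs

Write $e_{ab}:=(c_b-c_a)/\|c_b-c_a\|$. We use $\mathbb E_a$ for the average over $C_a$, and $\mathbb E_{ab}$ for the average over $(i,j)\in C_a\times C_b$. Sums over $a\ne b$ run over ordered pairs.

### 3.1 Proof of Theorem 2

Let $\gamma$ be the Cauchy distribution on $\mathbb R^d$, with density proportional to $(1+\|x\|^2)^{-(d+1)/2}$. We use three standard facts.

- The function $(x,y)\mapsto\gamma((K-x)/y)$ is the Poisson integral of $\mathbf 1_K$, so it is harmonic on $\mathbb R^d\times(0,\infty)$.
- The two-dimensional marginals of $\gamma$ are Cauchy.
- For $d=2$, the number $2\pi\gamma(K)$ is the solid angle of the cone over $K\times\{1\}$.

Suppose $\|v\|\le1$ and $z\in\mathbb R$, with $z>0$ if $v=0$. Put $s:=\sqrt{1-\|v\|^2}$. The function $\varphi\mapsto(s-\cos\varphi)/\sin\varphi$ is strictly increasing on $(0,\pi)$ and takes the value $z$ at a unique point $A(v,z)$. Hence for $\varphi\in(0,\pi)$,

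$$
A(v,z)\ge\varphi\iff\cos\varphi+z\sin\varphi\ge\sqrt{1-\|v\|^2},\tag{3}
$$

and equality on one side is equivalent to equality on the other. The function $A$ is continuous and strictly increasing in $z$. It tends to $\pi$ as $z\to\infty$, uniformly in $v$.

**Lemma 7.** *Let $e_0\ne e_1$ be unit vectors, and suppose $W:=\{x:\langle x,e_0\rangle\le z_0,\ \langle x,e_1\rangle\le z_1\}$ has nonempty interior. Put $(v_t,z_t):=(1-t)(e_0,z_0)+t(e_1,z_1)$. Then*
$$\min_{t\in[0,1]}A(v_t,z_t)=\pi\gamma(W).$$
*The minimizer is unique and depends continuously on $(z_0,z_1)$.*

*Proof.* By taking a marginal, we may assume $d=2$. Write $z_j=\cot\alpha_j$ with $\alpha_j\in(0,\pi)$. The cone over $W\times\{1\}$ has outer unit normals $(0,-1)$ and $(\sin\alpha_j\,e_j,-\cos\alpha_j)$. These form a possibly degenerate spherical triangle with sides $\alpha_0,\alpha_1,\beta$, where
$$\cos\beta=\cos\alpha_0\cos\alpha_1+\sin\alpha_0\sin\alpha_1\langle e_0,e_1\rangle.$$
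Let $S$ be its semiperimeter. By the Gauss–Bonnet formula, the cone has solid angle $2\pi-2S$. Thus $\varphi:=\pi\gamma(W)=\pi-S$, and
$$L_j:=\cos\varphi+z_j\sin\varphi=\frac{\sin(S-\alpha_j)}{\sin\alpha_j}\ge0.$$
Since $2\sin(S-\alpha_0)\sin(S-\alpha_1)=\cos(\alpha_0-\alpha_1)-\cos\beta$, we get $2L_0L_1=1-\langle e_0,e_1\rangle>0$. Therefore $1-\|v_t\|^2=4t(1-t)L_0L_1$, and
$$\cos\varphi+z_t\sin\varphi-\sqrt{1-\|v_t\|^2}=\Big(\sqrt{(1-t)L_0}-\sqrt{tL_1}\Big)^2.$$
This vanishes exactly at $t=L_0/(L_0+L_1)$. Now apply (3). ∎

**Lemma 8.** *Let $e_1,\dots,e_N$ be unit vectors, and suppose $K:=\{x:\langle x,e_j\rangle\le z_j\ \forall j\}$ has nonempty interior. Then $\pi\gamma(K)\le A(v,z)$ for every $(v,z)$ in $Q:=\operatorname{conv}\{(e_j,z_j)\}$.*

*Proof.* Every interior point $x$ of $K$ satisfies $z>\langle x,v\rangle$ on $Q$. So we may define a positive continuous function on $\mathbb R^d\times(0,\infty)$ by
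$$\rho(x,y):=\min_{(v,z)\in Q}A\Big(v,\frac{z-\langle x,v\rangle}{y}\Big).$$
It tends to $\pi$ at every point of $\operatorname{int}K\times\{0\}$.

We claim that $\rho$ is superharmonic. It suffices to show that near each point, some harmonic function lies above $\rho$ and agrees with it at that point. After translating and scaling $K$, we may take the point to be $(0,1)$. Let $(v^*,z^*)$ attain the minimum there, and put $\varphi:=\rho(0,1)$.

If $\|v^*\|=1$, then $A(v^*,(z^*-\langle x,v^*\rangle)/y)=\operatorname{arccot}((\langle x,v^*\rangle-z^*)/y)$ is the required harmonic function.

If $\|v^*\|<1$, then $(v^*,z^*)$ is not an extreme point of $Q$, so it is the midpoint of a nondegenerate segment $J\subseteq Q$. The coordinate $v$ is not constant on $J$, because $A$ is strictly increasing in $z$. Extend $J$ in both directions until $\|v\|=1$, and parametrize the result by $(v_t,z_t)$, $t\in[0,1]$. The function
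$$t\mapsto\cos\varphi+z_t\sin\varphi-\sqrt{1-\|v_t\|^2}$$
is convex, nonnegative on $J$, and zero at the midpoint of $J$. It is therefore nonnegative on $[0,1]$.

Let $W$ be the intersection of the two half-spaces defined by the endpoints $t=0,1$. It has nonempty interior. Indeed, this is in question only when $v_{1/2}=0$, and then the nonnegativity just proved gives $z_{1/2}>0$.

By (3), the minimizer in Lemma 7 for $W$ is the midpoint of $J$, and $\pi\gamma(W)=\varphi$. For $(x,y)$ near $(0,1)$, the minimizer for $(W-x)/y$ still corresponds to a point of $J$. Hence $\rho(x,y)\le\pi\gamma((W-x)/y)$ near $(0,1)$, with equality at $(0,1)$. This proves the claim.

Finally, let $\chi$ be continuous and compactly supported, with $0\le\chi\le\mathbf 1_{\operatorname{int}K}$. Its Poisson integral is continuous up to the boundary and vanishes at infinity, so the minimum principle shows that it is at most $\rho/\pi$. Letting $\chi$ increase to $\mathbf 1_{\operatorname{int}K}$ gives $\pi\gamma(K)\le\rho(0,1)$. ∎

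For $\|v\|<1$ and a unit vector $e$, define
$$L(v,e):=\frac{1-\langle v,e\rangle}{\sqrt{1-\|v\|^2}}.$$
With $s=\sqrt{1-\|v\|^2}$, we have $\|e-v\|^2=2sL(v,e)-s^2$, and so

$$\|e-v\|\le L(v,e).\tag{4}$$

**Proposition 9.** *For any distinct $c_1,\dots,c_k\in\mathbb R^d$ and any $\ell>2\cos(\pi/k)$, there are $v_1,\dots,v_k$ in the open unit ball such that $L(v_a,e_{ab})+L(v_b,e_{ba})\le\ell$ for all $a\ne b$.*

*Proof.* McCann [11] proved, without moment assumptions, that an absolutely continuous probability measure can be pushed onto any probability measure by the gradient of a convex function. Apply this to $\gamma$ and the uniform measure on $\{c_1,\dots,c_k\}$. Let $K_a$ be the set on which the gradient equals $c_a$, so that $\gamma(K_a)=1/k$.

Monotonicity of the gradient gives $\langle x,e_{ab}\rangle\le\langle x',e_{ab}\rangle$ for $x\in K_a$ and $x'\in K_b$. We may therefore choose numbers $z_{ab}=-z_{ba}$ with
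$$K_a\subseteq\{x:\langle x,e_{ab}\rangle\le z_{ab}\ \ \forall b\ne a\}.$$
Put $\varphi:=\pi/k$ and fix $a$. By Lemma 8 and (3), every probability vector $(\omega_b)_{b\ne a}$ satisfies
$$\sqrt{1-\Big\|\sum_b\omega_be_{ab}\Big\|^2}\le\sum_b\omega_b(\cos\varphi+z_{ab}\sin\varphi).$$
The left side equals $\inf_{P\in\mathbb R^d}\sum_b\omega_b\big(\sqrt{1+\|P\|^2}-\langle P,e_{ab}\rangle\big)$. This sum is convex in $P$ and linear in $\omega$, and $\omega$ ranges over a compact simplex. Since $\ell/2>\cos\varphi$, the minimax theorem gives $P_a$ such that
$$\sqrt{1+\|P_a\|^2}-\langle P_a,e_{ab}\rangle\le\ell/2+z_{ab}\sin\varphi\qquad\forall b\ne a.$$
The left side is $L(v_a,e_{ab})$ for $v_a:=P_a/\sqrt{1+\|P_a\|^2}$. Add the inequalities for $(a,b)$ and $(b,a)$. ∎

We call $p_1,\dots,p_k\in\mathbb R^d$ *separating tilts* if $\|e_{ab}-p_a\|+\|e_{ba}-p_b\|<\Delta-2$ for all $a\ne b$. In that case, for unit vectors $g,g'$, the points $x=c_a+g$ and $x'=c_b+g'$ satisfy

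$$\|x-x'\|^2-4+4\langle g,p_a\rangle+4\langle g',p_b\rangle>0.\tag{5}$$

To see this, use $\|x-x'\|^2\ge4\langle x'-x,e_{ab}\rangle-4$. It bounds the left side below by $4\big(\Delta-2-\langle g,e_{ab}-p_a\rangle-\langle g',e_{ba}-p_b\rangle\big)$.

*Proof of Theorem 2.* For (a), Proposition 9 and (4) provide separating tilts $p_a=v_a$. Define
$$V_a(y):=\|y-c_a\|^2-2\|y-c_a-p_a\|=\min_{\|g\|=1}\big(\|y-c_a-g\|^2-1+2\langle g,p_a\rangle\big).$$
Since $\|y-x\|^2+\|y-x'\|^2\ge\frac12\|x-x'\|^2$, inequality (5) gives $V_a(y)+V_b(y)>0$ for all $y$ and all $a\ne b$.

Take any $S\subseteq[n]$ of size $m$. Put $t_a:=|S\cap C_a|/m$ and $w_a:=\min\{t_a,1-t_a\}$. The displacements in $C_a$ sum to zero, so $\|\sum_{i\in S\cap C_a}g_i\|\le mw_a$. Expanding the squares then gives, for every $y$,

$$\frac1m\sum_a\sum_{i\in S\cap C_a}\big(\|x_i-y\|^2-\|g_i\|^2+2\langle g_i,p_a\rangle\big)\ge\sum_aw_aV_a(y).\tag{6}$$

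Since $\sum_at_a=1$, we have $w_a\le\sum_{b\ne a}w_b$ for each $a$. If some $V_a(y)\le0$, then the right side of (6) is at least $\sum_{b\ne a}w_b(V_a(y)+V_b(y))$. In either case, the right side is positive unless all $w_a$ vanish, which happens only when $S$ is a planted cluster.

Now sum (6) over the parts of a balanced partition, taking $y$ to be the centroid of each part. The tilts sum to zero. So every balanced partition other than the planted one costs strictly more than the planted cost $\sum_i\|g_i\|^2$.

For (b), place the $c_a$ at equal spacing around a circle, with consecutive points at distance $\Delta$. Let $\theta_a$ be the counterclockwise unit tangent at $c_a$, and put $m/2$ points at each of $c_a\pm\theta_a$. Since $\theta_a+\theta_{a+1}=2\cos(\pi/k)e_{a,a+1}$, the distance from $c_a+\theta_a$ to $c_{a+1}-\theta_{a+1}$ is $|\Delta-2\cos(\pi/k)|\le2$. Grouping these pairs of locations gives a different balanced partition of no greater cost. ∎

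### 3.2 Proofs of Theorem 3 and Corollary 5

Let $Y^\natural$ be the matrix of the planted partition, and let $Y$ be feasible for (2). Write $Y_{ij}=\langle u_i,u_j\rangle$ with unit vectors $u_i$. For $i\in C_a$, put
$$\xi_i:=u_i-\mathbb E_au,\qquad T_a:=\mathbb E_a[g\xi^\top].$$
If $Y$ vanishes between distinct clusters, then the row sums and the bound $Y_{ij}\le1$ force $Y=Y^\natural$.

**Lemma 10.** *Let $\zeta_1,\dots,\zeta_n$ have the same average $\bar\zeta$ over every cluster, and define*
$$f_{ij}:=D_{ij}-\|g_i\|^2-\|g_j\|^2-\zeta_i-\zeta_j+\bar\zeta.$$
*Then, with no assumption on the norms $\|g_i\|$,*

$$\frac{\langle D,Y-Y^\natural\rangle}{m^2}=\sum_{a\ne b}\mathbb E_{ab}[f_{ij}Y_{ij}]+\sum_a\Big(\mathbb E_a[\zeta\|\xi\|^2]-2\|T_a\|_F^2\Big).\tag{7}$$

*Proof.* The row sums give $\langle D,Y^\natural\rangle=2m\sum_i\|g_i\|^2=\sum_{i,j}(\|g_i\|^2+\|g_j\|^2)Y_{ij}$. Within a cluster, $D_{ij}-\|g_i\|^2-\|g_j\|^2=-2\langle g_i,g_j\rangle$. Also $\mathbb E_{ab}[\langle g_i,g_j\rangle Y_{ij}]=\langle T_a,T_b\rangle$ for all $a,b$. This proves (7) when $\zeta=0$.

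For $i\in C_a$, put $o_i:=\frac1m\sum_{j\notin C_a}Y_{ij}=1-\langle u_i,\mathbb E_au\rangle$. Then $\|\xi_i\|^2=2o_i-\mathbb E_ao$, and so
$$\sum_a\mathbb E_a[\zeta\|\xi\|^2]=\sum_a\mathbb E_a[(2\zeta-\bar\zeta)o]=\sum_{a\ne b}\mathbb E_{ab}[(\zeta_i+\zeta_j-\bar\zeta)Y_{ij}].$$
Thus the right side of (7) does not depend on $\zeta$. ∎

**Lemma 11.** *Let $g$ and $\xi$ be bounded mean-zero random vectors with $\|g\|\le1$. For every $\|p\|\le1$,*
$$\|\mathbb E\,g\xi^\top\|_F^2\le\mathbb E\big[(1-\langle g,p\rangle)\|\xi\|^2\big].$$

*Proof.* By summing over coordinates, we may take $\xi$ to be scalar. The right side is affine in $p$, so we may take $\|p\|=1$. Write $g=tp+g_\perp$ with $g_\perp\perp p$, and put $\lambda:=\mathbb E(1-t)\xi=-\mathbb E\,t\xi$. Since $\|g_\perp\|^2\le(1+t)(1-t)$ and $\mathbb Et=0$, the Cauchy–Schwarz inequality gives
$$\|\mathbb E\,g_\perp\xi\|^2=\|\mathbb E\,g_\perp(\xi-\lambda)\|^2\le\mathbb E(1+t)\cdot\mathbb E(1-t)(\xi-\lambda)^2=\mathbb E(1-t)\xi^2-\lambda^2.$$
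Add $\lambda^2$ to both sides. ∎

*Proof of Theorem 3.* First let $k=2$ and $h:=\|c_1-c_2\|>2$. For $i\in C_a$ and $b\ne a$, put $t_i:=\langle g_i,e_{ab}\rangle$ and $\zeta_i:=4(1-t_i)$. Across the two clusters,
$$f_{ij}=(h-2)(h+2-2t_i-2t_j)-2\langle g_i,g_j\rangle\ge(h-2)^2-2\langle g_i,g_j\rangle.$$
By Lemma 11, the right side of (7) is at least $2(h-2)^2\mathbb E_{12}Y_{ij}+2\|T_1-T_2\|_F^2$. This is positive unless $Y=Y^\natural$.

For general $k$, it suffices to find separating tilts with $\|p_a\|\le\frac12$. Indeed, put $\zeta_i:=2-4\langle g_i,p_a\rangle$. The second sum in (7) is then nonnegative by Lemma 11. Across clusters, $f_{ij}$ is affine in each of $g_i$ and $g_j$, and it equals the left side of (5) when both are unit vectors. Hence $f_{ij}>0$, and (7) is positive unless $Y=Y^\natural$.

For (b), apply Proposition 9 with $2\cos(\pi/k)<\ell<2(\Delta-3)$, and take $p_a:=v_a/2$. By (4), $\|e-v/2\|\le\frac12(1+L(v,e))$, so these tilts are separating.

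For $k\ge32$, we have $2\cos(\pi/k)>1.99$. Apply Proposition 9 with $2\cos(\pi/k)<\ell<\min\{\Delta-2,2\}$. Lemma 13 in Appendix A converts the $v_a$ into separating tilts of norm at most $\frac12$. ∎

We will use the vector Hoeffding inequality [13]. It states that an average of $m$ independent mean-zero Euclidean vectors of norm at most $B$ has norm above $\eta$ with probability at most $2e^{-m\eta^2/(2B^2)}$.

*Proof of Corollary 5.* We recenter at the empirical centroids and rescale, as in [10]. With probability at least $1-2ke^{-m\eta^2/2}$, we have $\|c_a-\mu_a\|\le\eta$ for all $a$. After division by $1+\eta$, the data then form a centered ball model with separation $(\Delta-2\eta)/(1+\eta)$. Take $\eta$ small enough that this exceeds the relevant threshold.

For the converse, use the configuration from Theorem 2(b), with $\nu_a$ uniform on $\{\pm\theta_a\}$. With probability tending to one, every location receives $m/2+o(m)$ points. Regroup as before, and move $o(m)$ points to restore balance. The cost per point tends to $(\Delta-2\cos(\pi/k))^2/4<1$, while the planted cost per point tends to $1$. ∎

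### 3.3 Proof of Theorem 6

For a point $x$ of the $a$th ball, define
$$\psi(x):=\min\Big\{1,\ 100\min_{b\ne a}\big(\|x-\mu_b\|-1\big)\Big\}\ge\delta.$$
We say that $x$ *faces* $b\ne a$ if $\|x-\mu_b\|<1.01$. A point faces at most one ball, since three points at mutual distance at least $2$ do not fit in a ball of radius less than $2/\sqrt3$. Given $\tau>0$ and points $x,x'$ in distinct balls $a,b$, write $x\sim x'$ if
$$\|x-x'\|^2<\|x-\mu_a\|^2+\|x'-\mu_b\|^2+4\tau.$$
Let $X_b$ denote a random point of the $b$th cluster.

**Lemma 12.** *There is an absolute constant $\tau\in(0,10^{-3}]$ for which both*
$$\mathbb E\big[\mathbf 1_{\{\psi(X_a)<1\}}\psi(X_a)^{-3}\big]\qquad\text{and}\qquad\sum_{b:\ \|x-\mu_b\|\ge1.01}\mathbb E\big[\mathbf 1_{\{x\sim X_b\}}\psi(X_b)^{-3}\big]$$
*tend to zero as $d\to\infty$. The convergence is uniform over all stochastic ball models with $\Delta>2$, all $a$, and all $x$ in the $a$th ball.*

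*Proof.* For $g\sim\nu_a$, a unit vector $e$ and $t>0$, we have the standard spherical cap bound $\mathbb P\{\langle g,e\rangle\ge t\}\le(1-t^2)_+^{(d-1)/2}$.

Suppose $\psi(X_a)\le r<1$. Then for some $\mu_b$ within $2.01$ of $\mu_a$, the component of $X_a-\mu_a$ toward $\mu_b$ is at least $1-r/100$. By volume, there are at most $3.01^d$ such centers. Therefore
$$\mathbb P\{\psi(X_a)\le r\}\le3.01^d(r/50)^{(d-1)/2}\le8\cdot2^{-d}r^{(d-1)/2}.$$
This proves the first claim. It also gives $\mathbb E\,\psi(X_a)^{-3q}\le2$ for every fixed $q$ once $d$ is large.

Next, put $t:=\|x-\mu_b\|\ge1.01$. If $x\sim X_b$, then the component of $X_b-\mu_b$ toward $x$ exceeds $(t^2-1-4\tau)/(2t)>0$. Hence
$$\mathbb P\{x\sim X_b\}\le\rho_\tau(t)^{d-1},\qquad\rho_\tau(t):=\Big(1-\frac{(t^2-1-4\tau)^2}{4t^2}\Big)_+^{1/2}.$$
The function $\rho_\tau$ is nonincreasing and vanishes for $t\ge2.5$.

To count the centers within distance $t$ of $x$, lift them to a hemisphere of radius $t$ in $\mathbb R^{d+1}$. They form a spherical code with angle $\theta$, where $\sin(\theta/2)=1/t$. For fixed $t$, such a code has at most $(\Lambda(t)+o(1))^d$ points. Here $\Lambda(t):=1$ for $t\le\sqrt2$, and otherwise
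$$\Lambda(t):=\min\Big\{\frac t{\sqrt2},\ \frac{(1+w)^{1+w}}{w^w}\Big\},\qquad w:=\frac{1-\sin\theta}{2\sin\theta}.$$
The case $t\le\sqrt2$ and the first term are Rankin's bounds [14]. The second term is the Kabatiansky–Levenshtein bound [8].

We claim that $\Lambda\rho_0<1$ on $[1.01,2.5]$. This is clear for $t\le\sqrt2$. For larger $t$, the identity
$$\tfrac12t^2\rho_0(t)^2=\big(1-\tfrac18(t^2-3)^2\big)_+$$
settles every case except $t=\sqrt3$. There $\sin\theta=2\sqrt2/3$, and the second term gives $\Lambda<1.15<\sqrt{3/2}=1/\rho_0$.

By uniform continuity, we can now fix $\tau>0$, $q>1$ and a grid $1.01=t_0<\dots<t_N=2.5$ with $\Lambda(t_{l+1})\rho_\tau(t_l)^{1-1/q}<1$ for all $l$. By Hölder's inequality, the sum in the lemma is at most
$$2\sum_{l<N}\big(\Lambda(t_{l+1})+o(1)\big)^d\rho_\tau(t_l)^{(d-1)(1-1/q)},$$
which tends to zero. ∎

*Proof of Theorem 6.* Fix $\tau$ from Lemma 12, and let $\varepsilon>0$ be a small absolute constant. Below, $C$ denotes absolute constants that do not depend on $\varepsilon$. Write $\psi_i:=\psi(x_i)$, and $i\sim j$ for $x_i\sim x_j$.

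**A good event.** Consider the following conditions, for all $a$ and all $i\in C_a$:

$$\mathbb E_a[\mathbf 1_{\{\psi<1\}}\psi^{-3}]\le\varepsilon,\qquad\sum_{\substack{b\ne a\\x_i\text{ does not face }b}}\frac1m\sum_{j\in C_b}\mathbf 1_{\{i\sim j\}}\psi_j^{-3}\le\varepsilon,\tag{8}$$

$$\|c_a-\mu_a\|\le\frac{\tau\delta}{10},\qquad\big\|\mathbb E_a(x-\mu_a)(x-\mu_a)^\top\big\|_{\rm op}\le\varepsilon.\tag{9}$$

Choose $d_0\ge2/\varepsilon$ so that the quantities in Lemma 12 are at most $\varepsilon/2$ for $d\ge d_0$. Each left side in (8) is a sum of independent terms in $[0,\delta^{-3}/m]$, after conditioning on $x_i$ in the second case. By the Chernoff bound, each inequality fails with probability at most $e^{-\varepsilon\delta^3m/6}$.

For (9), apply the vector Hoeffding inequality. In the second case, use the Frobenius norm and the fact that each $\nu_a$ has covariance at most $I/d$. A union bound gives (8) and (9) with probability at least $1-6ne^{-c\delta^3m}$. We assume from now on that they hold.

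**The dual variables.** Apply Lemma 10 with $\zeta_i:=\tau\psi_i/\mathbb E_a\psi$ for $i\in C_a$. Then $\bar\zeta=\tau$ and $\tau\psi_i\le\zeta_i\le2\tau\psi_i$. Put $S_a:=\mathbb E_a[\psi\|\xi\|^2]$. Since $T_a=\mathbb E_a(x-\mu_a)\xi^\top$, the Cauchy–Schwarz inequality gives
$$\|T_a\|_F^2\le\big\|\mathbb E_a\,\psi^{-1}(x-\mu_a)(x-\mu_a)^\top\big\|_{\rm op}S_a\le2\varepsilon S_a.$$
So the second sum in (7) is at least $(\tau-4\varepsilon)\sum_aS_a$.

Each block $C_a\times C_b$ of $f$, with $a\ne b$, has three properties.

1. The average of row $i$ is $\|x_i-c_b\|^2-\|x_i-c_a\|^2-\zeta_i$. By (9), this is at least $\|x_i-\mu_b\|-1-\zeta_i$. It is therefore at least $\psi_i/200$, and at least $1/200$ if $x_i$ does not face $b$.
2. If $f_{ij}<0$, then $i\sim j$ and $f_{ij}\ge-3$, again by (9). In this case $\|\mu_a-\mu_b\|<3.5$, so all entries of the block are at most $31$.
3. If $x_i$ faces $b$ and $x_j$ faces $a$, then $f_{ij}<0$. Indeed, both points are within $\sqrt{1.01^2-1}$ of $(\mu_a+\mu_b)/2$, while $\|g_i\|,\|g_j\|>0.98$.

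**Absorbing the negative entries.** Write $f=f^+-f^-$, and fix a block with a negative entry. Let $G_a\subseteq C_a$ index the points that do not face $b$, and define $G_b$ symmetrically. For $i\in C_a$, put
$$N_i:=\frac1m\sum_{j\in C_b}f^-_{ij},\qquad R_i:=\frac1m\sum_{j\in G_b}f^+_{ij},\qquad\bar u_i:=\frac1{mR_i}\sum_{j\in G_b}f^+_{ij}u_j.$$
Define $N_j,R_j,\bar u_j$ symmetrically for $j\in C_b$.

If $i\notin G_a$, then properties 1 and 3 give $R_i\ge N_i+\psi_i/200$. If $i\in G_a$, then properties 1 and 2 with (8) give $R_i\ge1/200-31\varepsilon$ and $N_i\le3\varepsilon$. For small $\varepsilon$, we thus have $R_i\ge\psi_i/400$ and $N_i\le R_i$ for all $i$, and $N_i\le R_i/2$ for $i\in G_a$.

Since $Y\ge0$, we have $\langle\bar u_i,\bar u_j\rangle\ge0$, and so
$$Y_{ij}\le\langle u_i-\bar u_j,u_j-\bar u_i\rangle+\langle u_i,\bar u_i\rangle+\langle u_j,\bar u_j\rangle.$$
Multiply by $f_{ij}^-$ and average over the block. The last two terms contribute
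$$\mathbb E_{ab}\Big[\Big(\mathbf 1_{G_b}(j)\frac{N_i}{R_i}+\mathbf 1_{G_a}(i)\frac{N_j}{R_j}\Big)f^+_{ij}Y_{ij}\Big]\le\mathbb E_{ab}[f_{ij}^+Y_{ij}].$$
Consequently,

$$\mathbb E_{ab}[f_{ij}Y_{ij}]\ge-3\,\mathbb E_{ab}\big[\mathbf 1_{\{i\sim j\}}\|u_i-\bar u_j\|\,\|u_j-\bar u_i\|\big].\tag{10}$$

**Summing over blocks.** Put $r_i:=\sqrt{\psi_i}\,\|\xi_i\|+\sqrt{S_a}$ for $i\in C_a$, so that $\mathbb E_ar^2\le4S_a$. The vector $\bar u_j$ is a convex combination of the vectors $u_{i'}$, $i'\in C_a$, with weights at most $C/(m\psi_j)$. Also $\mathbb E_a\|\xi\|\le\sqrt{2S_a}$ by (8). Hence
$$\|u_i-\bar u_j\|\le\|\xi_i\|+C\sqrt{S_a}/\psi_j\le Cr_i\psi_i^{-1/2}\psi_j^{-1}.$$

We finish with a Schur test. Put $W_i:=\varepsilon^{-1/2}$ if $\psi_i<1$, and $W_i:=1$ otherwise. Then
$$\|u_i-\bar u_j\|\,\|u_j-\bar u_i\|\le\frac{Cr_ir_j}{(\psi_i\psi_j)^{3/2}}\le C\Big(r_i^2\psi_j^{-3}\frac{W_j}{W_i}+r_j^2\psi_i^{-3}\frac{W_i}{W_j}\Big).$$
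For each $i$, we have $\frac1m\sum_{j\sim i}\psi_j^{-3}W_j/W_i\le3\sqrt\varepsilon$. Indeed, by (8), the balls that $x_i$ does not face contribute at most $\sqrt\varepsilon$. The ball it faces, if there is one, contributes at most $\sqrt\varepsilon+\varepsilon$.

Blocks without negative entries contribute nonnegatively to (7). Summing (10) over the other blocks gives
$$\frac{\langle D,Y-Y^\natural\rangle}{m^2}\ge\big(\tau-4\varepsilon-C\sqrt\varepsilon\big)\sum_aS_a\ge\frac\tau2\sum_aS_a$$
for small $\varepsilon$. So $Y^\natural$ is optimal, and every optimal $Y$ has $\xi=0$. Such a $Y$ is constant on each block. By property 1 and (7), it vanishes between distinct clusters, and so $Y=Y^\natural$. ∎

## 4 Discussion

We determined the worst-case threshold for balanced $k$-means for every $k$, and we showed that the Amini–Levina SDP is optimal in two regimes. Three questions remain.

**Few clusters.** For $3\le k\le31$, we have not determined the worst-case threshold of (2). It lies between $\Delta_k$ and $3+\cos(\pi/k)$. The gap comes from the restriction $\|p_a\|\le\frac12$, which the proof of Theorem 2 does not need.

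**Low dimensions.** We did not compute $d_0$, since the proof of Theorem 6 uses asymptotic bounds for spherical codes. In which dimensions does the theorem hold?

**Unequal sizes.** The proof of Proposition 9 can be run with cells of unequal mass. Does this lead to sharp thresholds when unequal cluster sizes are prescribed?

## Appendix A. Shortening the tilts

**Lemma 13.** *For each $\varepsilon\in[0,0.01]$, there is a map $p$ from the open unit ball to the closed ball of radius $\frac12$ such that, for all $v,v'$ and all unit vectors $e,e'$,*
$$L(v,e)+L(v',e')\le2-\varepsilon\implies\|e-p(v)\|+\|e'-p(v')\|\le2-\varepsilon.$$

*Proof.* Put $\lambda:=0.61$, $s:=\sqrt{1-\|v\|^2}$ and
$$\kappa_0(s):=\min\Big\{1,\frac{1-\lambda(1-\varepsilon)}{1-\lambda s}\Big\}.$$
Since $1-\lambda s\ge\sqrt{1-\lambda^2}\,\|v\|$, we have $\kappa_0(s)\|v\|\le0.3961/0.7924<\frac12$. Define $p(v):=\kappa v$, where $\kappa:=\kappa_0(s)$ if $s\ge0.6$, and $\kappa:=1/(2\|v\|)$ otherwise.

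Write $\sigma:=\kappa s$ and $L:=L(v,e)$. Since $\kappa_0\le\kappa\le1$, we have $0\le1-\kappa\le\lambda(1-\varepsilon-\sigma)_+$, with equality on the right when $\kappa=\kappa_0$. Expanding the square gives

$$\|e-p(v)\|^2=(1-\kappa)^2-\sigma^2+2\sigma L\le L^2+0.593\,(1-\varepsilon-L)_+^2.\tag{11}$$

The inequality holds for every real $L$. It follows from $\lambda^2(y+r)_+^2-r^2\le\frac{\lambda^2}{1-\lambda^2}y_+^2$, with $y=1-\varepsilon-L$ and $r=L-\sigma$.

For $y\in[0,1]$, put $s_y:=\frac{2+2y}{2+2y+y^2}\ge0.8$ and $w_y:=\sqrt{1-s_y^2}=\frac{2y+y^2}{2+2y+y^2}$. We claim that

$$L\le1+y\implies\|e-p(v)\|\le1+\kappa_0(s_y)w_y.\tag{12}$$

If $s\ge s_y$, this follows from the triangle inequality, since $\kappa_0(s)\sqrt{1-s^2}$ decreases on $[\lambda,1]$. If $s\le s_y$, then $\sigma\le\sigma_y:=\kappa_0(s_y)s_y$. (When $s<0.6$, use $\sigma\le\frac38<\sigma_y$.) Now $\|e-p(v)\|^2$ is at most
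$$\lambda^2(1-\varepsilon-\sigma)_+^2-\sigma^2+2\sigma(1+y).$$
This expression increases with $\sigma\in[0,1]$. At $\sigma_y$ it equals $(1+\kappa_0(s_y)w_y)^2$, because $s_y(1+y)=1+w_y$. This proves (12).

Write $L':=L(v',e')$, and assume $L\le L'$. If $L\ge1-\varepsilon$, then (11) finishes the proof. Two cases remain.

*Case 1: $0.6\le L<1-\varepsilon$.* Put $y:=1-\varepsilon-L\le0.4$, so that $L'\le1+y$. By (12),
$$\|e'-p(v')\|\le1+w_y=1+y-\tfrac12s_yy^2\le1+y-0.472y^2.$$
It remains to show $\|e-p(v)\|\le L+0.472y^2$. By (11), this follows from $0.944L+0.472^2y^2\ge0.593$. That inequality holds if $L\ge0.63$. It also holds if $0.6\le L\le0.63$, since then $y\ge0.36$.

*Case 2: $L<0.6$.* We first show that $\|e-p(v)\|^2\le\frac14+0.57L^2$.

- If $s<0.6$, then $\|p(v)\|=\frac12$ and $\langle v,e\rangle/\|v\|=(1-Ls)/\|v\|\ge\sqrt{1-L^2}$. So $\|e-p(v)\|^2\le\frac54-\sqrt{1-L^2}\le\frac14+\frac59L^2$.
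- If $s\ge0.6$, then $2\sigma\ge0.73$. The middle expression in (11) is affine in $L$ with slope $2\sigma$, and it is at most $0.455$ at $L=0.6$. So it is at most $0.455-0.73(0.6-L)\le\frac14+0.57L^2$.

Using $r\le(r^2+0.36)/1.2$, we obtain $\|e-p(v)\|\le0.5084+0.475L^2$.

Next, apply (12) to $(v',e')$ with $y:=1-L$. Since $\kappa_0(s)\le1.016/(1+1.5(1-s))$ and
$$\frac{w_y}{1+1.5(1-s_y)}=\frac12-H,\qquad H:=\frac{(1+L)^2}{2(13-14L+5L^2)},$$
we get $\|e'-p(v')\|\le1.508-H$.

Finally, $H\ge0.027+0.48L^2$. Indeed, after clearing the denominator and setting $t:=0.6-L$, this reads
$$0.00256+0.976t+2.074t^2-1.92t^3-4.8t^4\ge0.$$
It holds on $[0,0.6]$ because $1.92t^3\le0.7t$ and $4.8t^4\le1.8t^2$. The two distances therefore sum to at most $1.9894\le2-\varepsilon$. ∎

## Appendix B. A proposed necessary condition can fail

Theorem 3.6 in the arXiv version of [9] asserts that if the planted partition is optimal for (2), then
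$$\|c_a-c_b\|\ge\tau_{ab}+\sqrt{\tau_{ab}^2+\big(\|\overline X_a\|_{\rm op}^2+\|\overline X_b\|_{\rm op}^2\big)/m}.$$
Here $\overline X_a$ is the centered data matrix of $C_a$, and $\tau_{ab}$ is the largest displacement of a point of either cluster toward the other centroid.

Consider the clusters $\{-2.1,-0.1\}$ and $\{0.1,2.1\}$ on a line. The condition reads $2.2\ge1+\sqrt3$, which is false. However, for $n=4$ and $m=2$, every feasible matrix of (2) is a convex combination of the three pairings. Their objective values are $16$ for the planted pairing, and $19.36$ and $35.36$ for the others. So (2) recovers the planted partition, in agreement with Theorem 3.

## References

[1] A. Akopyan, R. Karasev. Kadets-type theorems for partitions of a convex body. *Discrete Comput. Geom.* 48 (2012).

[2] A. A. Amini, E. Levina. On semidefinite relaxations for the block model. *Ann. Statist.* 46 (2018).

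[3] P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, R. Ward. Relax, no need to round: integrality of clustering formulations. *ITCS* (2015).

[4] K. Bezdek, R. Schneider. Covering large balls with convex sets in spherical space. *Beiträge Algebra Geom.* 51 (2010).

[5] A. De Rosa, A. Khajavirad. The ratio-cut polytope and K-means clustering. *SIAM J. Optim.* 32 (2022).

[6] M. Gromov. Isoperimetric inequalities in Riemannian manifolds. Appendix to V. Milman, G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Springer (1986).

[7] T. Iguchi, D. G. Mixon, J. Peterson, S. Villar. Probably certifiably correct $k$-means clustering. *Math. Program.* 165 (2017).

[8] G. A. Kabatiansky, V. I. Levenshtein. Bounds for packings on a sphere and in space. *Probl. Inf. Transm.* 14 (1978).

[9] X. Li, Y. Li, S. Ling, T. Strohmer, K. Wei. When do birds of a feather flock together? $k$-means, proximity, and conic programming. *Math. Program.* 179 (2020). arXiv:1710.06008.

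[10] W. Luo, D. G. Mixon. BalLOT: Balanced $k$-means clustering with optimal transport. arXiv:2512.05926 (2025).

[11] R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80 (1995).

[12] J. Peng, Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.* 18 (2007).

[13] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22 (1994).

[14] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2 (1955).
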